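\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{On the Error of the Reciprocal Moment Approximation:\\ A Proof by One Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dice-optimal image segmentation ranks pixels by scores that involve a conditional reciprocal moment of the mask volume. The Reciprocal Moment Approximation (RMA) makes these scores cheap to compute. Wang and Dai proved that, under Spatially Localized Dependence (SLD), its error on an image of $d$ pixels is $\cO(d^{-1})$ at each pixel. Their argument estimates a conditional variance for every pixel and then invokes an inequality of Wooff. We give a self-contained proof of their full theorem in which the error bound needs neither step. All scores are compared with a single tangent line of $z\mapsto 1/z$, drawn at the \emph{unconditional} mean. Summing over pixels then cancels the reciprocal and leaves only the variance of the volume. The proof takes a few lines and yields more: the \emph{sum} of all $d$ errors is $\cO(d^{-1})$, and this requires no lower bound on individual probabilities once the expected volume is of order $d$.
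\end{abstract}

\section{Introduction}

A predicted segmentation mask is commonly judged by its Dice score, which measures its overlap with the true mask. The mask with the largest expected score is found by ranking pixels \citep{dembczynski2013,dai2023}. This is the basis of the RankSEG framework of \citet{dai2023}. The ranking scores are expectations of reciprocals and are expensive to evaluate, so \citet{wang2025} moved the expectation into the denominator. They called this the Reciprocal Moment Approximation (RMA) and bounded its error for labels that are independent given the image.

More recently, \citet{wang2026} allowed nearby labels to be correlated, under a model called Spatially Localized Dependence (SLD). Their main theorem \citep[Theorem~3]{wang2026} has two parts. The mask volume, conditioned on a pixel being foreground, has variance $\cO(d)$, and the RMA error at that pixel is $\cO(d^{-1})$. The second part is deduced from the first through a reciprocal moment inequality of \citet{wooff1985}.

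That argument treats $d$ conditional distributions separately, although all of them come from one random volume. We therefore ask: \textbf{\textit{can the RMA error be read off directly from the unconditional variance of the volume?}} It can, and this note contributes the following.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{A simpler proof}: We prove both parts of the theorem. The error bound uses no conditional variance and no reciprocal moment inequality beyond Jensen's.
\item \textbf{A stronger conclusion}: The same lines bound the error summed over all pixels by a constant divided by the expected volume, with no condition on individual pixels.
\end{itemize}
The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\section{Preliminaries}

Fix an image whose $d$ pixels are distinct points of $\mathbb{Z}^2$, indexed by $[d]=\{1,\dots,d\}$. All probabilities are conditional on this image. Let $\bm Y\in\{0,1\}^d$ be the true mask, and write
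\[
p_j=\P(Y_j=1),\qquad \Gamma=\sum_{j=1}^d Y_j,\qquad q=\E\Gamma=\sum_{j=1}^d p_j .
\]
When $p_j>0$, let $\Gamma_j$ have the law of $\Gamma$ given $Y_j=1$, with mean $\mu_j$ and variance $\sigma_j^2$. For every function $f$ we then have
\begin{equation}\label{eq:cond}
p_j\,\E f(\Gamma_j)=\E[Y_jf(\Gamma)].
\end{equation}

\subsection{RankSEG and RMA}

For a predicted volume $\tau\in[d]$, the exact score of pixel $j$ and its RMA are
\[
S_{j,\tau}=p_j\,\E\frac{1}{\tau+\Gamma_j},\qquad M_{j,\tau}=\frac{p_j}{\tau+\mu_j}.
\]
Both are set to zero if $p_j=0$. By \eqref{eq:cond}, the expected Dice score of a nonempty prediction $I\subseteq[d]$ and its approximation are
\[
D(I)=\E\frac{2\sum_{j\in I}Y_j}{|I|+\Gamma}=2\sum_{j\in I}S_{j,|I|},
\qquad
\widehat D(I)=2\sum_{j\in I}M_{j,|I|}.
\]

\subsection{Spatially Localized Dependence}

\begin{assumption}[SLD \citep{wang2026}]\label{asm:sld}
Let $r(i,k)$ be the Euclidean distance between pixels $i$ and $k$. For a fixed $\theta>0$ and all $i,k\in[d]$,
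\[
\Cov(Y_i,Y_k)=\sqrt{p_i(1-p_i)\,p_k(1-p_k)}\;\cK(r(i,k)),\qquad \cK(r)=e^{-r^2/(2\theta^2)} .
\]
\end{assumption}

The kernel enters our bounds only through its total mass $A_\theta=\sum_{u\in\mathbb{Z}^2}\cK(\|u\|_2)$, which is finite and does not depend on $d$.

\subsection{The difficulty and the main idea}

\lead{Difficulty.} The error $S_{j,\tau}-M_{j,\tau}$ is $p_j$ times a gap in Jensen's inequality. The usual way to bound such a gap is to expand about the mean, here $\mu_j$. This produces the conditional variance $\sigma_j^2$, which depends on triples of labels, whereas SLD describes only pairs. One must then estimate $\sigma_j^2$ from above and $\mu_j$ from below.

\lead{Main idea.} To bound a Jensen gap from above, \emph{any} tangent line will do, since every tangent lies below a convex function. We use the same one for all pixels. Every pixel then has the same remainder, weighted by $Y_j$. These weights add up to $\Gamma$, which absorbs the denominator $\tau+\Gamma$ of the remainder.

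\section{Error Analysis of RMA}

Lemma~\ref{lem:total} carries out this idea. It assumes nothing about the dependence among labels.

\begin{lemma}[Total RMA Error]\label{lem:total}
For every distribution of $\bm Y$ on $\{0,1\}^d$ and every $\tau\in[d]$, we have $M_{j,\tau}\le S_{j,\tau}$ for all $j$, and
\[
\sum_{j=1}^d|M_{j,\tau}-S_{j,\tau}|\le\frac{\Var\Gamma}{(\tau+q)^2}.
\]
\end{lemma}

Adding up the covariances under SLD gives $\Var\Gamma\le A_\theta q$, and the main theorem follows.

\begin{theorem}[RMA Error under SLD]\label{thm:main}
Let Assumption~\ref{asm:sld} hold, and let $a,c>0$ be constants.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $p_j\ge c$, then $\sigma_j^2\le A_\theta d/c=\cO(d)$.
\item For every $\tau\in[d]$,
\begin{equation}\label{eq:main}
\sum_{i=1}^d|M_{i,\tau}-S_{i,\tau}|\le\frac{A_\theta}{\tau+q}.
\end{equation}
In particular, if $p_j\ge c$ and $\mu_j\ge ad$, then $|M_{j,\tau}-S_{j,\tau}|\le A_\theta/(acd)=\cO(d^{-1})$ for all $\tau\in[d]$.
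\end{enumerate}
\end{theorem}

Part~(a) and the last sentence of part~(b) are Theorem~3 of \citet{wang2026}, with explicit constants. Inequality \eqref{eq:main} is stronger. Whenever $q$ is of order $d$, it gives the rate $\cO(d^{-1})$ for all errors together, even if many background pixels have $p_j$ arbitrarily close to zero. Because a Dice score is a sum of pixel scores, \eqref{eq:main} also controls the loss from optimizing $\widehat D$ in place of $D$.

\begin{corollary}[Dice Regret]\label{cor:regret}
Let $I^*$ and $\widehat I$ maximize $D$ and $\widehat D$, respectively, over nonempty subsets of $[d]$. Under Assumption~\ref{asm:sld},
\[
D(I^*)-D(\widehat I)\le\frac{2A_\theta}{|I^*|+q}.
\]
\end{corollary}

For comparison, \citet[Theorem~2]{wang2025} bound the Dice approximation error by $2/(|I|+q)$ for independent labels, with $q+1$ used in place of $\mu_j$. Our bound has the same form, and $A_\theta\to1$ as $\theta\to0$. Appendix~\ref{app:discussion} discusses the origin of each ingredient of the proof.

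\section{Conclusion}

One tangent line bounds the total RMA error by $\Var\Gamma/(\tau+q)^2$, and SLD is needed only to bound this variance. One limitation is shared with the original theorem: $\theta$ is fixed as $d$ grows. Since $A_\theta$ is about $2\pi\theta^2$ for large $\theta$, the bound \eqref{eq:main} is informative only when $\tau+q$ exceeds this area. Also, Corollary~\ref{cor:regret} concerns the exact maximizer of $\widehat D$. We do not analyze whether the fixed-point iteration of \citep{wang2026} reaches it.

\begin{thebibliography}{9}

\bibitem[Dembczy\'nski et~al.(2013)]{dembczynski2013}
K.~Dembczy\'nski, A.~Jachnik, W.~Kot{\l}owski, W.~Waegeman, and E.~H\"ullermeier.
Optimizing the F-measure in multi-label classification: Plug-in rule approach versus structured loss minimization.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Dai and Li(2023)]{dai2023}
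B.~Dai and C.~Li.
RankSEG: A consistent ranking-based framework for segmentation.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2206.13086.

\bibitem[Wang and Dai(2025)]{wang2025}
Z.~Wang and B.~Dai.
RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.15362.

\bibitem[Wang and Dai(2026)]{wang2026}
Z.~Wang and B.~Dai.
On the relaxation of conditional independence assumption for image segmentation.
In \emph{Advances in Neural Information Processing Systems}, 2026. arXiv:2609.38930.

\bibitem[Wooff(1985)]{wooff1985}
D.~A. Wooff.
Bounds on reciprocal moments with applications and developments in Stein estimation and post-stratification.
\emph{Journal of the Royal Statistical Society, Series B}, 47(2):362--371, 1985.

\bibitem[Liao and Berg(2019)]{liao2019}
J.~G. Liao and A.~Berg.
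Sharpening Jensen's inequality.
\emph{The American Statistician}, 73(3):278--281, 2019. arXiv:1707.08644.

\bibitem[Shen and Yu(2018)]{shen2018}
K.~Shen and W.~Yu.
Fractional programming for communication systems, Part~I: Power control and beamforming.
\emph{IEEE Transactions on Signal Processing}, 66(10):2616--2630, 2018. arXiv:1802.10192.

\bibitem[de~Caen(1997)]{decaen1997}
D.~de~Caen.
A lower bound on the probability of a union.
\emph{Discrete Mathematics}, 169:217--220, 1997.

\bibitem[Chung and Erd\H{o}s(1952)]{chung1952}
K.~L. Chung and P.~Erd\H{o}s.
On the application of the Borel--Cantelli lemma.
\emph{Transactions of the American Mathematical Society}, 72:179--186, 1952.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:total}}\label{app:lemma}

\begin{proof}
Put $Z=\tau+\Gamma$ and $m=\E Z=\tau+q$. The tangent $\ell(z)=2/m-z/m^2$ to $1/z$ at $m$ satisfies
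\begin{equation}\label{eq:tangent}
\frac1z-\ell(z)=\frac{(z-m)^2}{m^2z}\ge0\qquad(z>0).
\end{equation}
By \eqref{eq:cond}, $S_{j,\tau}=\E[Y_j/Z]$. Since $\ell$ is affine and lies below $1/z$, we also have $M_{j,\tau}\ge p_j\,\ell(\tau+\mu_j)=\E[Y_j\ell(Z)]$. Subtracting, and using Jensen's inequality for the lower bound,
\begin{equation}\label{eq:pixel}
0\le S_{j,\tau}-M_{j,\tau}\le\frac1{m^2}\,\E\Big[\frac{Y_j}{Z}\,(Z-m)^2\Big].
\end{equation}
(If $p_j=0$, all terms of \eqref{eq:pixel} vanish.) Sum over $j$, and use $\sum_jY_j\le Z$ and $\E(Z-m)^2=\Var\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
The square root in Assumption~\ref{asm:sld} is at most $(p_i+p_k)/2$. By the symmetry of $r$,
\begin{equation}\label{eq:var}
\Var\Gamma=\sum_{i,k}\Cov(Y_i,Y_k)\le\sum_ip_i\sum_k\cK(r(i,k))\le A_\theta q .
\end{equation}

(a) The mean minimizes the mean squared deviation, so by \eqref{eq:cond} and \eqref{eq:var},
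\[
c\,\sigma_j^2\le p_j\,\E(\Gamma_j-q)^2=\E[Y_j(\Gamma-q)^2]\le\Var\Gamma\le A_\theta d .
\]

(b) By Lemma~\ref{lem:total} and \eqref{eq:var}, the total error is at most $A_\theta q/(\tau+q)^2\le A_\theta/(\tau+q)$. The last claim follows from $q\ge\E[Y_j\Gamma]=p_j\mu_j\ge acd$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
Using $S_{j,\tau}\ge M_{j,\tau}$, the choice of $\widehat I$, and \eqref{eq:main}, in this order,
\[
D(\widehat I)\ge\widehat D(\widehat I)\ge\widehat D(I^*)\ge D(I^*)-\frac{2A_\theta}{|I^*|+q}.\qedhere
\]
\end{proof}

\section{Discussion on Earlier Arguments}\label{app:discussion}

\lead{The original proof.} \citet{wang2026} bound $\Var\Gamma$ by a lattice sum, pass to $\sigma_j^2$ by the law of total variance, and insert the result into the estimate
\[
|M_{j,\tau}-S_{j,\tau}|\le\frac{\sigma_j^2}{\tau[\mu_j(\mu_j+\tau)+\sigma_j^2]},
\]
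for which they rely on \citet{wooff1985}. Our \eqref{eq:var} is their first step, with $(p_i+p_k)/2$ in place of $1/4$. Our proof of part~(a) is a one-line form of their second step. The simplification is in part~(b), which no longer depends on part~(a) or on Wooff's inequality. The factor $1/\tau$ in their intermediate estimate is not lost: since $Y_j/Z\le1/(\tau+1)$, inequalities \eqref{eq:pixel} and \eqref{eq:var} bound each single error by $A_\theta/[(\tau+1)(\tau+q)]$.

\lead{Bounds on the Jensen gap.} The identity \eqref{eq:tangent} is standard. It is the Taylor remainder that \citet{liao2019} use to bound Jensen gaps, specialized to $1/z$, and the inequality $1/z\ge\ell(z)$ underlies the quadratic transform of \citet{shen2018}. One could shorten the original proof by substituting \citep[Theorem~1]{liao2019} for Wooff's inequality, which bounds the error by $p_j\sigma_j^2/[\tau(\tau+\mu_j)^2]$. That route still expands about each $\mu_j$, still needs the conditional variance estimate, and loses a factor of order $d/\tau$ when summed over all pixels. What we add is the common tangent point and the cancellation $\sum_jY_j/Z\le1$, which avoid all three.

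\lead{The second moment method.} Lemma~\ref{lem:total} has a classical counterpart at $\tau=0$. If all $p_j>0$, then $\sum_jS_{j,0}=\P(\Gamma>0)$, and $\sum_jM_{j,0}=\sum_jp_j^2/\E[Y_j\Gamma]$ is the lower bound of \citet{decaen1997} on this probability. By the Cauchy--Schwarz inequality it is at least the bound $q^2/\E\Gamma^2$ of \citet{chung1952}, which in turn is at least $1-\Var\Gamma/q^2$. The two sums therefore differ by at most $\Var\Gamma/q^2$. Lemma~\ref{lem:total} extends this fact to the shifted denominator of the Dice score.

\end{document}
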